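# Limits of Colour Coding in Maximum *a Posteriori* Restoration of Multicolour Images

Claude

*Autonomous unpublished manuscript*

**SUMMARY**

Ferrari, Frigessi and Gonzaga de Sá found part of the maximum *a posteriori* (MAP) restoration of a noisy Potts image by restoring each colour against all the others merged. They conjectured that further mergers, called cascade coding, would correctly colour some of the pixels left blank. For any number of colours, we determine all combinations of values that the merged problems and the original problem can take at a pixel without ties. One covering condition is necessary and sufficient; sufficiency is shown on tree-shaped subsets of the square lattice, for strong priors. Hence no rule that reads the merged restorations at one pixel, and is valid for all domains and parameters, can exclude even one colour at a blank pixel without ties. On square images we disprove the cascade conjecture for every ratio of field to coupling in $(0,4)$. Above 4 the restoration equals the data. The proportion of miscoloured pixels can be arbitrarily close to 1, and under the model their expected number is proportional to the area.

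*Keywords*: BAYESIAN IMAGE RESTORATION; CASCADE CODING; MINIMUM CUTS; PARTIAL OPTIMALITY; POTTS MODEL

## 1. INTRODUCTION

The MAP restoration of a two-colour image under an Ising prior is a minimum cut (Greig *et al.*, 1989). Ferrari *et al.* (1995) used this fact for images with $c\ge3$ colours. They merge all colours except one and restore the resulting binary image. Wherever the isolated colour is returned, it belongs to a MAP restoration of the original image. A pixel at which no colour wins on its own is marked '?'.

This procedure uses only $c$ of the many ways of merging colours. For four colours, Section 4 of their paper proposes a second stage with the codings $01|23$, $02|13$ and $03|12$. It conjectures that a colour which is on the winning side all three times is the MAP colour. More generally, we may ask what all possible mergers together reveal about a ?.

Fig. 1 gives a first indication. At its centre, colour 0 wins with each of its three partners, but the MAP colour is 1. Every restoration involved is unique. The example is verified in Section 3.

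```
   0 0 3 0 0        0 0 3 0 0        0 0 3 0 0
   0 0 1 0 0        0 0 ? 0 0        0 0 1 0 0
   2 1 0 1 2        2 ? 0 ? 2        2 1 1 1 2
   0 0 1 0 0        0 0 ? 0 0        0 0 1 0 0
   0 0 3 0 0        0 0 3 0 0        0 0 3 0 0
      (a)              (b)              (c)
```

Fig. 1. (a) Data; (b) output of cascade coding; (c) MAP restoration (inverse temperature $\beta=0.7$, noise level $\epsilon=0.2$)

Our main result concerns all codings at once, including those that leave three or more classes and the original problem itself. At a pixel without ties their answers obey one law: *if two classes, from any two codings, together contain every colour, then at least one of them wins*. Theorem 1 shows that there is no other law. Every assignment of winners that obeys it occurs on some tree-shaped subset of $\mathbb Z^2$ when the prior is sufficiently strong. So the theorem of Ferrari *et al.* cannot be extended, at pixels without ties, by any pixelwise decoding valid for all domains and parameters. This remains so if exact restorations with $c-1$ classes are supplied free of charge.

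One might still hope that the conjecture holds for square images with suitable parameters. Let $\lambda$ be the ratio of field to coupling. For each $0<\lambda<4$, Theorem 2 gives square images on which the cascade miscolours almost every pixel. It also identifies exactly which combinations of two-class winners and MAP colour occur at a ? throughout this range. Theorem 3 shows that errors have positive density under the model.

The one-against-all certificate is closely related to the isolating cuts of Dahlhaus *et al.* (1994), and it is known in computer vision through Kovtun (2003). Gridchyn and Kolmogorov (2013) computed it with $O(\log c)$ maximum flows and showed that a natural $k$-submodular relaxation colours no further pixels. Shekhovtsov (2014) obtained stronger certificates by linear programming. These use more than the coded restorations, so our results do not restrict them.

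The position of a vertex relative to all two-class cuts has been studied for mimicking networks (Hagerup *et al.*, 1998; Khan and Raghavendra, 2014). Karpov *et al.* (2017) constructed weighted graphs in which doubly exponentially many positions occur. For two-class codings alone, the algebraic part of theorem 1 is the classical fact that majority generates all monotone self-dual Boolean functions (Post, 1941). Our contribution is the joint description with the multiclass problems, in particular with the MAP restoration, and the constructions within the homogeneous lattice model. We know of no earlier resolution of the cascade conjecture.

Section 2 proves the characterization. Section 3 treats square images and Section 4 random data. Section 5 adds two complements for four colours, one of which is a case where the conjecture is true.

## 2. OUTCOMES OF COLOUR CODING FOR POTTS MODELS

### 2.1. *Model*

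Let $\Lambda\subset\mathbb Z^2$ be finite, with nearest neighbour edges $\langle ij\rangle$ and free boundary. Let $C=\{0,\dots,c-1\}$, $c\ge3$. The true image has a Potts prior with inverse temperature $\beta>0$. Independently at each site, its colour is replaced with probability $\epsilon$ by one of the other colours, chosen uniformly. This gives the data $\mathbf Y\in C^\Lambda$. We assume that $0<\epsilon<(c-1)/c$ and put

$$h=\log\{(c-1)(1-\epsilon)/\epsilon\}>0,\qquad \lambda=h/\beta .$$

A *coding* is a partition $\pi$ of $C$ into at least two classes. We write $[x]_\pi$, or $[x]$, for the class of colour $x$. A *$\pi$-restoration* is a minimizer $\mathbf X\in\pi^\Lambda$ of

$$H_\pi(\mathbf X)=\sum_{\langle ij\rangle}\mathbf 1\{X_i\ne X_j\}+\lambda\sum_{i\in\Lambda}\mathbf 1\{Y_i\notin X_i\}. \tag{2.1}$$

For the partition $\iota$ into singletons these are the MAP restorations. For two classes they are the binary restorations of Ferrari *et al.* (1995). If $\lambda>4$, resetting any altered pixel to its datum lowers (2.1), so the coded data are the only restoration.

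A class $B\in\pi$ *wins* at $i$ if every $\pi$-restoration has $X_i=B$. If no class wins, $\pi$ has a *tie* at $i$. An *outcome* is a function $\sigma$ that selects a class $\sigma(\pi)\in\pi$ for each coding. It *occurs* at $i$ if $\sigma(\pi)$ wins at $i$ for every $\pi$.

### 2.2. *Comparing Two Codings*

The following exchange argument is a symmetric form of theorem 1 of Ferrari *et al.* (1995), and of the usual uncrossing of minimum cuts.

*Lemma 1.* Let $B\in\pi$ and $B'\in\pi'$ satisfy $B\cup B'=C$. Let $\mathbf X$ be a $\pi$-restoration and $\mathbf X'$ a $\pi'$-restoration, and put
$$U=\{i: X_i\ne B,\ X'_i\ne B'\}.$$
If $\mathbf X$ is reset to $B$ on $U$ and $\mathbf X'$ is reset to $B'$ on $U$, both remain restorations.

*Proof.* Consider $H_\pi(\mathbf X)+H_{\pi'}(\mathbf X')$. Since $Y_i\in B\cup B'$, a site of $U$ contributes at least $\lambda$ before the change and at most $\lambda$ afterwards. An edge inside $U$ contributes 0 afterwards. If $i\in U$ and $j\notin U$, then $X_j=B$ or $X'_j=B'$, so the edge $\langle ij\rangle$ contributes at least 1 before and at most 1 afterwards. Thus the sum does not increase. Neither term can decrease, so both are unchanged. □

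The second stage of the cascade is run on the ?s, with the first-stage colours as boundary conditions. This does not affect the winners. Indeed, fix $\pi$ and apply lemma 1 to the classes $C\setminus\{x\}$ and $[x]_\pi$, for $x=0,\dots,c-1$ in turn. We obtain a $\pi$-restoration that agrees with all first-stage colours. (If ties let several colours claim a pixel, the last is kept.) Hence every minimizer with these boundary conditions is a $\pi$-restoration, and we may always work on the whole of $\Lambda$.

### 2.3. *Which Outcomes Occur*

Call $\sigma$ *coherent* if, for all codings $\pi,\pi'$ and all $B\in\pi$, $B'\in\pi'$,

$$B\cup B'=C\quad\Longrightarrow\quad \sigma(\pi)=B\ \text{ or }\ \sigma(\pi')=B'. \tag{2.2}$$

*Theorem 1.* Every outcome that occurs is coherent. Conversely, there is $\lambda_0=\lambda_0(c)>0$ such that, for each $0<\lambda<\lambda_0$, every coherent outcome occurs at some pixel $i$ of some data image. The domain $\Lambda\subset\mathbb Z^2$ can be chosen to be a tree, and $Y_i$ can be prescribed arbitrarily.

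*Proof.* If (2.2) failed at $i$, then $i$ would belong to the set $U$ of lemma 1. Some $\pi$-restoration would then have the value $B\ne\sigma(\pi)$ at $i$, a contradiction. We prove the converse in four steps.

*Step 1: an operation on trees.* Let $T$ be a rooted binary tree whose leaves carry colours, and fix $\pi$. Label the vertices with classes, giving each leaf the class of its colour. Let $f_T(B)$ be the least number of edges with unequal labels when the root has label $B$, with $f_T(B)=\infty$ if there is no such labelling. Let $\Phi_\pi(T)$ be the set of minimizers of $f_T$. Since the costs are integers,

$$\min_{B'}\big[f_T(B')+\mathbf 1\{B\neq B'\}\big]=\min f_T+\mathbf 1\{B\notin\Phi_\pi(T)\}.$$

Write $T_1*T_2$ for the tree formed by joining two roots to a new root. It follows that $\Phi_\pi(T_1*T_2)$ is the intersection of $\Phi_\pi(T_1)$ and $\Phi_\pi(T_2)$ if this is non-empty, and their union otherwise. This is the rule of Fitch (1971).

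Say that $T$ *represents* $\tau$ if $\Phi_\pi(T)=\{\tau(\pi)\}$ for all $\pi$. Let $\mathcal R$ be the set of represented outcomes. A single leaf of colour $x$ represents $\pi\mapsto[x]_\pi$. We claim that $\mathcal R$ is closed under the dual discriminator (Fried and Pixley, 1979),

$$d(A_1,A_2,A_3)=\begin{cases}A_1&\text{if }A_1=A_2,\\ A_3&\text{otherwise,}\end{cases}$$

applied separately for each coding. Given representing trees $T_1,T_2,T_3$, use copies of them to form

$$P=\big((T_1*T_2)*(T_1*T_3)\big)*(T_2*T_3),\qquad T=(P*T_3)*P .$$

Let $\Phi_\pi(T_k)=\{A_k\}$. If two of the $A_k$ equal $A$, Fitch's rule gives $\Phi_\pi(P)=\{A\}$ and then $\Phi_\pi(T)=\{A\}$. If they are distinct, it gives $\Phi_\pi(P)=\{A_1,A_2,A_3\}$ and then $\Phi_\pi(T)=\{A_3\}$. This proves the claim.

*Step 2: two codings.* Let $\sigma$ be coherent and $\pi\ne\pi'$. Call $A\in\pi$ and $A'\in\pi'$ *partners* if some $\tau\in\mathcal R$ has $\tau(\pi)=A$ and $\tau(\pi')=A'$. We show that $B=\sigma(\pi)$ and $B'=\sigma(\pi')$ are partners.

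Single leaves show that intersecting classes are partners, so every class has a partner. Suppose that $A$ has distinct partners $A'_1$ and $A'_2$. Take any $A_3'\in\pi'$ and a partner $A_3$ of it. Applying $d$ to $(A,A_1')$, $(A,A_2')$ and $(A_3,A_3')$ gives $(A,A_3')$. The same argument applies with the codings interchanged. Hence a class with two partners is a partner of every class of the other coding. This is the '0/1/all' property of Cooper *et al.* (1994).

Suppose that $B$ and $B'$ are not partners. Then $B$ has a unique partner $D'\ne B'$, and $B'$ has a unique partner $D\ne B$. Since $\pi\ne\pi'$, some class of one coding meets two classes of the other. By symmetry, assume that it belongs to $\pi$. It is a partner of every class of $\pi'$, including $B'$, so it is $D$. Now $D'$ has the two partners $B$ and $D$, so it is a partner of every class of $\pi$.

If a colour $x$ lay outside $D\cup D'$, then $[x]_\pi$ would have the distinct partners $[x]_{\pi'}$ and $D'$. It would therefore be a partner of $B'$ and equal $D$, which is impossible. Thus $D\cup D'=C$. As $D\ne\sigma(\pi)$ and $D'\ne\sigma(\pi')$, this contradicts (2.2).

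*Step 3: all codings.* We use the interpolation argument of Baker and Pixley (1975). We show by induction that, for every set $I$ of at least two codings, some member of $\mathcal R$ agrees with $\sigma$ on $I$. Step 2 covers $|I|=2$.

For larger $I$, choose distinct $\pi_1,\pi_2,\pi_3\in I$, and $\tau_k\in\mathcal R$ agreeing with $\sigma$ on $I\setminus\{\pi_k\}$. At each coding in $I$, at least two of the $\tau_k$ agree with $\sigma$. So $d(\tau_1,\tau_2,\tau_3)$ agrees with $\sigma$ on $I$. We conclude that $\sigma\in\mathcal R$.

*Step 4: passage to the lattice.* Let $T$ represent $\sigma$. Replacing it by $T*T$ if necessary, assume that its root is not a leaf. Number the vertices recursively in the order left subtree, root, right subtree. Place vertex $k$, of depth $l$, at $(2k,-2l)$. Join it to each child by a horizontal segment followed by two downward steps.

These paths lie on even lines and do not cross. Their sites therefore form a set $K$ whose nearest neighbour graph is a subdivision of $T$. Below each leaf attach a vertical tail of $L\ge1/\lambda$ new sites, with data equal to the colour of that leaf. The tails meet nothing else. Let $\Lambda$ consist of $K$ and the tails, and put arbitrary data on $K$.

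Let $H^0_\pi$ be (2.1) without the data terms of $K$. The least cost of a tail, including its edge to the leaf, is 0 if the leaf has the class of its colour. Otherwise it is $\min(1,\lambda L)=1$. A leaf has only one neighbour in $K$, so nothing is lost by giving it that class. The least cost of a subdivided edge is 0 or 1 according as its ends agree or differ. Thus the minimum of $H^0_\pi$, given the value $B$ at the root, is $f_T(B)$.

Any root value other than $\sigma(\pi)$ therefore costs at least 1 more in $H^0_\pi$. The omitted terms lie between 0 and $\lambda|K|$, so $\sigma$ occurs at the root when $\lambda|K|<1$. The set $K$ does not depend on $\lambda$, and there are finitely many outcomes. We take $\lambda_0$ to be the least of the corresponding values of $1/|K|$. □

*Corollary 1.* Consider a ? in any image, at which no coding other than $\iota$ has a tie. For every colour $a$ and every $0<\lambda<\lambda_0$, some image has a pixel with the same observed colour, the same winner under every coding other than $\iota$, and MAP colour $a$.

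*Proof.* By lemma 1 the given winners satisfy (2.2). Extend them by $\sigma(\iota)=\{a\}$. The only new covering pairs consist of $\{x\}\in\iota$ and the class $C\setminus\{x\}$ of a one-against-all coding. The latter wins because the pixel is a ?. Hence $\sigma$ is coherent, and theorem 1 applies. □

For example, let the class containing 0 win in every coding except $\iota$ and $\{\{0\},C\setminus\{0\}\}$, and let $C\setminus\{0\}$ win in the latter. This is coherent whatever the value of $\sigma(\iota)$. Colour 0 may thus win every test but one, and the MAP colour is still unrestricted.

## 3. CASCADE CODING ON SQUARE IMAGES

### 3.1. *Types of Pixel*

A *majority system* is a family $\mathcal F$ of non-empty proper subsets of $C$ which contains exactly one set from each complementary pair, and in which any two members intersect. At a pixel where no two-class coding has a tie, the winning classes form a majority system. Indeed, the complements of two disjoint winners would contradict lemma 1. The pixel is a ? precisely when $\mathcal F$ contains no singleton.

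A pixel has *type* $(\mathcal F,a)$ if its two-class winners form $\mathcal F$ and every MAP restoration gives it colour $a$.

*Theorem 2.* Let $\mathcal F$ be a majority system without singletons, and let $a\in C$.

(a) Suppose that $\{a,b\}\in\mathcal F$ for some $b$. For every $0<\lambda<4$ and $0<\delta<1$ there are a square $Q$, data $\mathbf Y^*$ on $Q$ and a set $G\subset Q$ with $|G|\ge(1-\delta)|Q|$, with the following property. For every finite $\Lambda\supseteq Q$ and all data extending $\mathbf Y^*$, every pixel of $G$ has type $(\mathcal F,a)$.

(b) If there is no such $b$ and $7/2<\lambda<4$, then no pixel of any image has type $(\mathcal F,a)$.

*Proof of part (a).* We start from a chessboard of colours $a$ and $b$, which favours neither. We then insert sparse patches that tip the balance differently for different codings.

*Step 1: edge energies.* Put $\mu=\lambda/4\in(0,1)$ and $\kappa=\min(\mu,1-\mu)$. For a coding $\pi$ define

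$$e_{ij}=\mathbf 1\{X_i\ne X_j\}+\mu\big(\mathbf 1\{Y_i\notin X_i\}+\mathbf 1\{Y_j\notin X_j\}-\mathbf 1\{[Y_i]\ne[Y_j]\}\big).$$

A change of $\mathbf X$ at sites with four neighbours alters $H_\pi$ and $\sum e_{ij}$ by the same amount. The definition also gives two facts.

(i) If $X_i=X_j$, then $e_{ij}=0$ when this class contains $Y_i$ or $Y_j$, and $e_{ij}\ge\mu$ otherwise.

(ii) If $X_i\ne X_j$, then $e_{ij}\ge1-\mu$, with equality when $Y_i\in X_i$ and $Y_j\in X_j$.

In particular, $e_{ij}$ is either 0 or lies in $[\kappa,3]$.

*Step 2: the cell.* Let $S_1,\dots,S_M$ be the members of $\mathcal F$ that omit $a$. One of them is $C\setminus\{a\}$, so $M\ge1$. Set

$$\ell=2c\lceil2/\mu\rceil,\qquad r=M\ell .$$

Call the site $(x,y)$ even or odd according to the parity of $x+y$. Give the even sites colour $a$ and the odd sites colour $b$.

A *diamond* is a ball of radius $r$ in the lattice distance. Exactly $4(2r+1)$ edges leave it. Since $r$ is even, their inner ends have the parity of the centre. We alter the chessboard in $4M-1$ diamonds.

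- There are $2M-1$ *solid* diamonds with odd centres. All their sites receive colour $b$.
- For each $S_k=\{s_0,\dots,s_{p-1}\}$ there are two *$S_k$-diamonds* with even centres. Their even sites keep colour $a$. Their odd site $(x,y)$ receives colour $s_j$, where $j\equiv(x+y-1)/2 \pmod p$.

Arrange the diamonds along a diagonal, with at least two rows and two columns between any two of them. Let the *core* be a square containing the diamonds and their neighbours. Choose an integer $\omega>8M(2r+1)/\kappa$, and add a margin of width $\omega$ on each side to form the *enlarged core*.

The *cell* is an $m\times m$ square, $m$ even, with the enlarged core in its interior. Take $m$ so large that the enlarged core occupies a proportion at most $\delta/2$ of it. Let $E$ be the sum of $e_{ij}$ over the edges within the cell. A *line* means a row or column of the cell.

For each coding define

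$$t^*=\begin{cases}[b]&\text{if $[b]$ contains a member of $\mathcal F$ as a subset},\\ [a]&\text{otherwise.}\end{cases} \tag{3.1}$$

For $\iota$ we have $t^*=\{a\}$, since $\mathcal F$ has no singleton. For a two-class coding, $t^*$ is the class in $\mathcal F$. This is clear if $[b]\in\mathcal F$. Otherwise the other class belongs to $\mathcal F$ and meets every member of $\mathcal F$, including $\{a,b\}$. It is therefore $[a]$, and no member lies inside $[b]$.

*Step 3: every minimizer of $E$ equals $t^*$ outside the enlarged core.* Suppose first that $[a]\ne[b]$. Say that the solid diamonds *oppose* $[a]$, and that an $S_k$-diamond *opposes* $[b]$ if $S_k\not\subseteq[b]$. Let $n_t$ be the number of diamonds opposing $t$. Then $n_{[a]}=2M-1$. Also $n_{[b]}=2M$ if $t^*=[a]$, whereas $n_{[b]}\le2M-2$ if $t^*=[b]$. So $t^*$ always has strictly fewer opponents than the other class.

For $t\in\{[a],[b]\}$, put the other of these two classes on the diamonds opposing $t$, and put $t$ elsewhere. By (i), only the edges leaving those diamonds contribute to $E$. By (ii), each contributes $1-\mu$. Therefore

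$$\min E\le4(1-\mu)(2r+1)\,n_t . \tag{3.2}$$

If $[a]=[b]$, the constant image $[a]$ has $E=0$, since every even site has colour $a$ or $b$. For every coding, then, $\min E<\kappa\omega$.

Let $\mathbf X$ minimize $E$. On each side of the core, $\omega$ parallel lines run through the margin, and one of them must have zero energy. By (i) and (ii), $\mathbf X$ is constant on that line, with value $[a]$ or $[b]$. The four lines obtained in this way bound a rectangle containing the core. They meet at its corners, so they have a common value $t$.

Resetting $\mathbf X$ to $t$ outside this closed rectangle gives zero energy to every edge with an end outside it, and affects no other edge. By minimality those edges already had zero energy. Hence $\mathbf X=t$ outside the rectangle. If $[a]=[b]$, this finishes the step.

Otherwise, consider a line that meets a diamond opposing $t$ in at least $\ell$ sites. Both ends of the line have value $t$. We claim that its energy is at least $2(1-\mu)$. If $\mathbf X$ is not constant on it, there are two disagreeing edges and (ii) applies. If $\mathbf X$ is constant, there are two cases.

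- If $t=[a]$, the diamond is solid. It supplies at least $\ell-1\ge2/\mu$ edges of energy at least $\mu$.
- If $t=[b]$, any $2c$ consecutive sites of the line in the diamond include an odd site whose colour is outside $[b]$. The neighbours of that site have colour $a$. This supplies at least $\lceil2/\mu\rceil$ distinct edges of energy at least $\mu$.

The claim follows. Each opposing diamond has at least $2r+1-\ell$ such rows and as many such columns. Different diamonds share no line, and different lines share no edge. Thus

$$E(\mathbf X)\ge4(1-\mu)(2r+1-\ell)\,n_t .$$

If $t\ne t^*$, comparison with (3.2) for $t^*$ gives $(2r+1-\ell)n_t\le(2r+1)(n_t-1)$. This says that $2r+1\le\ell n_t\le2M\ell=2r$, which is false. So $t=t^*$.

*Step 4: many cells.* Tile a large square $Q$ with copies of the cell to obtain $\mathbf Y^*$. Let $\mathbf X$ be a $\pi$-restoration of any extension of these data. Call a cell *good* if the restriction of $\mathbf X$ to it minimizes $E$, and *bad* otherwise. By finiteness there is $\eta>0$, the same for all codings, such that a bad cell has energy at least $\min E+\eta$. By step 3 and (i), edges between good cells have zero energy.

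Choose an integer $R$ such that $\{1+\eta/(3m)\}^R>(2R+1)^2$. Consider a cell surrounded in $Q$ by at least $R$ rings of cells. Let $N_k$ be the number of bad cells in the $(2k+1)\times(2k+1)$ array centred on it.

For $k<R$, replace $\mathbf X$ by a minimizer of $E$ on each of these $N_k$ cells. Only sites with four neighbours are changed, and the energy within cells falls by at least $\eta N_k$. An edge between cells can gain energy only if it joins the array to a bad cell in the next ring. Each such cell accounts for at most $m$ edges. Since $\mathbf X$ is a restoration,

$$\eta N_k\le3m(N_{k+1}-N_k).$$

If $N_0=1$, this gives $N_R>(2R+1)^2$, which is impossible. So every such cell is good.

Take $Q$ so large that these cells cover a proportion at least $1-\delta/2$ of it. Let $G$ be their union with the enlarged cores removed. Then $|G|\ge(1-\delta)|Q|$, and for every coding all restorations equal $t^*$ on $G$. By the observations after (3.1), the pixels of $G$ have type $(\mathcal F,a)$.

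*Proof of part (b).* Let $7/2<\lambda<4$. In a $\pi$-restoration, consider a connected component, with $k$ sites, of the set where $Y_i\notin X_i$. At most $4k-(k-1)=3k+1$ edges touch it. Resetting it to the data saves $\lambda k$ in data terms, so $\lambda k\le3k+1$. This forces $k=1$. As $\lambda>3$, the altered site must also have four neighbours, all with its new value.

Call a site a *candidate* if it has four neighbours whose data lie in one class, different from the class of its own datum. Switching a candidate to that class saves $4-\lambda$. We have shown that

$$\text{the restorations arise by switching a largest set of pairwise non-adjacent candidates.} \tag{3.3}$$

Now let $i$ have type $(\mathcal F,a)$. Since $\{Y_i\}\notin\mathcal F$, it is switched in some coding and so has a neighbour $j$. By (3.3), its value in every restoration is $[Y_i]$ or $[Y_j]$. Hence $\{Y_i,Y_j\}\in\mathcal F$ and $a\in\{Y_i,Y_j\}$. So $a$ belongs to a pair in $\mathcal F$. □

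### 3.2. *Consequences for the Conjecture*

*Corollary 2.* Let $c=4$ and fix any $0<\lambda<4$.

(a) For each $\delta>0$ there is a square image on which cascade coding gives colour 0 to a proportion at least $1-\delta$ of the pixels, all of which have colour 1 in every MAP restoration. This holds however ties are broken.

(b) Every majority system without singletons occurs on square images with at least two different MAP colours. Thus no rule based on the seven two-class winners at a pixel can safely colour a ?, even if the rule is designed for squares and for this one value of $\lambda$.

*Proof.* For (a), let $\mathcal F$ consist of $C\setminus\{0\}$ and all proper subsets that contain 0 and at least one other colour. Apply theorem 2 with $a=1$ and $b=0$. For (b), every $\mathcal F$ contains $\{0,1\}$ or $\{2,3\}$, and theorem 2 applies to both members of that pair. □

The system used in (a) is available for every $c\ge4$, so the same failure occurs with more colours. Moreover, $G$ contains arbitrarily large squares when $m$ is large. Requiring the cascade to give the same answer throughout a fixed neighbourhood therefore does not help.

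We can now check Fig. 1, where $\lambda=(\log12)/0.7\approx3.55$ and (3.3) applies. Border sites have fewer than four neighbours, and the four diagonal neighbours of the centre each have a neighbour of their own colour. Only the centre and its four nearest neighbours can be candidates. Table 1 lists the cases.

TABLE 1

| Coding | Candidates | Switched | Value at the centre |
|---|---|---|---|
| $\iota$ | centre | centre | $\{1\}$ |
| $0\mid123$ | centre | centre | $\{1,2,3\}$ |
| $1\mid023$ | centre, four neighbours | four neighbours | $\{0,2,3\}$ |
| $2\mid013$, $3\mid012$, $01\mid23$ | none | none | $[0]$ |
| $02\mid13$ | centre, horizontal neighbours | horizontal neighbours | $\{0,2\}$ |
| $03\mid12$ | centre, vertical neighbours | vertical neighbours | $\{0,3\}$ |

## 4. EXPECTED NUMBER OF MISCOLOURED PIXELS

The pattern $\mathbf Y^*$ works whatever surrounds it. We can therefore count its appearances in disjoint boxes, as Ferrari *et al.* (1995) did for a pattern that forces a ?.

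*Theorem 3.* Let $c=4$ and $0<h<4\beta$, and draw $\mathbf Y$ from the model on a square $\Lambda$. Let $W_\Lambda$ be the number of pixels to which cascade coding gives a colour that they have in no MAP restoration. There is $\gamma=\gamma(\epsilon,\beta)>0$ such that, for all sufficiently large squares,

$$E_{\epsilon,\beta}(W_\Lambda)\ge\gamma|\Lambda| .$$

*Proof.* Take the pattern used in corollary 2(a), with $\delta=1/2$, and let $q$ be its side. A square $\Lambda$ of side at least $q$ contains at least $|\Lambda|/(4q^2)$ disjoint boxes of side $q$.

Given the true image, the observations are independent, and each colour has probability at least $\epsilon/3$ at each site. So each box displays $\mathbf Y^*$ with probability at least $p=(\epsilon/3)^{q^2}$. By theorem 2, it then contains at least $q^2/2$ miscoloured pixels. We may take $\gamma=p/8$. □

This constant is very small and is not an estimate of the error rate in practice. The theorem shows that the second stage loses the guarantee of exactness at every parameter value in the stated range.

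## 5. OTHER RESULTS FOR FOUR COLOURS

Corollary 2 shows that the two-class winners at a ? cannot select a colour on square images. For strong priors they cannot exclude one either. Call $\mathcal F$ *weighted* if there are non-negative integers $w_x$, with odd sum $W$, such that $\mathcal F$ consists of the proper subsets of weight greater than $W/2$.

*Proposition 1.* Let $\mathcal F$ be a weighted majority system without singletons, and let $a$ be any colour. For all sufficiently small $\lambda>0$, some square image has a pixel of type $(\mathcal F,a)$. For $c=4$, every majority system without singletons is weighted.

*Proof.* Let $u$ be a word containing each colour $x$ exactly $w_x$ times. Form a word $v$ by appending $(axy)^k$ for each pair of distinct colours $x,y\ne a$ in turn. Choose each $k$ so large that, at the end of its block, $x$ and $y$ together outnumber all other letters so far by at least $W+2$. In no prefix of $v$ does a single colour outnumber $a$.

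Suppose that $\lambda(|v|+W+2)<1$ and take $L>2/\lambda$. Consider the one-row image $u^L\,a\,v\,a^L$, and let $i$ be the position just after $u^L$.

Fix a coding $\{S,C\setminus S\}$ with $a\notin S$. On either side of $i$, take the least energy, including the edge to $i$, given $X_i=C\setminus S$, and subtract the least energy given $X_i=S$. Call these differences $g_-$ on the left and $g_+$ on the right. Each is computed from the far end, starting at 0, by

$$g\mapsto\max\{-1,\min(1,g+\lambda s)\},$$

where $s=1$ for a letter in $S$ and $s=-1$ otherwise. The class $S$ wins if $g_-+g_+-\lambda>0$, and its complement wins if this quantity is negative.

Let $S\in\mathcal F$. The signs in $u$ have sum at least 1, so the left recursion reaches 1. Every segment of $u^L$ has sum at least $-W$, so $g_-\ge1-\lambda W$. Symmetrically, $g_-\le-1+\lambda W$ if $S\notin\mathcal F$.

The right recursion equals $-1$ after $a^L$, and thereafter is at most $-1+\lambda|v|<0$. Hence $g_+$ is at least $-1$ plus $\lambda$ times the sum over any prefix of $v$. If $S\in\mathcal F$, it contains two colours, so $g_+\ge-1+\lambda(W+2)$ and $S$ wins. If $S\notin\mathcal F$, then $g_-+g_+<0$ and its complement wins.

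For the MAP restoration, consider the part of the row from $i$ rightwards. The constant colouring $a$ has energy $e\le\lambda|v|<1$ there. Take any colouring of this part that begins with $x\ne a$. If it changes colour at least twice, or never uses $a$, its energy is at least 2. Otherwise it equals $x$ on an initial segment and $a$ afterwards. The data on that segment contain strictly more letters $a$ than $x$, so the energy is at least $1+e+\lambda$. In each case, resetting the part to $a$ saves more than 1, and costs at most 1 on the edge to the left of $i$. The MAP colour is therefore $a$.

Now repeat the row to form a square. Repeating an optimal row incurs no vertical cost. So every row of a restoration of the square is a restoration of the one-row image, and the type is preserved.

Finally, let $c=4$. A majority system without singletons contains all triples and three pairwise intersecting pairs. These pairs form a star or a triangle, corresponding to weights $(2,1,1,1)$ or $(1,1,1,0)$ in some order. □

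The conjecture does hold when the second stage leaves nothing undecided. The identity used below also underlies the approximation of four-terminal cuts by balanced cuts, discussed by Dahlhaus *et al.* (1994).

*Proposition 2.* Let $c=4$, and let $K$ be a connected component of the ?s left by the first stage. If cascade coding colours every pixel of $K$, then some MAP restoration has those colours on $K$.

*Proof.* Fix the first-stage colours. By Section 2.2, minimizing over the remaining pixels gives a MAP restoration, and this minimization splits over the components.

Two distinct colours are separated by exactly two of the three balanced codings. Hence the three coded energies of any colouring of $K$, including boundary edges, sum to twice its four-colour energy. The colouring returned by the cascade minimizes all three coded energies, so it minimizes their sum. □

A cluster that the cascade resolves completely can thus be trusted. In Fig. 1, four unresolved pixels are enough to make the one resolved pixel wrong. We have not determined which outcomes occur on square images at each fixed $\lambda$.

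## REFERENCES

Baker, K. A. and Pixley, A. F. (1975) Polynomial interpolation and the Chinese remainder theorem for algebraic systems. *Math. Z.*, **143**, 165–174.

Cooper, M. C., Cohen, D. A. and Jeavons, P. G. (1994) Characterising tractable constraints. *Artif. Intell.*, **65**, 347–361.

Dahlhaus, E., Johnson, D. S., Papadimitriou, C. H., Seymour, P. D. and Yannakakis, M. (1994) The complexity of multiterminal cuts. *SIAM J. Comput.*, **23**, 864–894.

Ferrari, P. A., Frigessi, A. and Gonzaga de Sá, P. (1995) Fast approximate maximum *a posteriori* restoration of multicolour images. *J. R. Statist. Soc.* B, **57**, 485–500.

Fitch, W. M. (1971) Toward defining the course of evolution: minimum change for a specific tree topology. *Syst. Zool.*, **20**, 406–416.

Fried, E. and Pixley, A. F. (1979) The dual discriminator function in universal algebra. *Acta Sci. Math. (Szeged)*, **41**, 83–100.

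Greig, D. M., Porteous, B. T. and Seheult, A. H. (1989) Exact maximum *a posteriori* estimation for binary images. *J. R. Statist. Soc.* B, **51**, 271–279.

Gridchyn, I. and Kolmogorov, V. (2013) Potts model, parametric maxflow and $k$-submodular functions. arXiv:1310.1771.

Hagerup, T., Katajainen, J., Nishimura, N. and Ragde, P. (1998) Characterizing multiterminal flow networks and computing flows in networks of small treewidth. *J. Comput. Syst. Sci.*, **57**, 366–375.

Karpov, N., Pilipczuk, M. and Zych-Pawlewicz, A. (2017) An exponential lower bound for cut sparsifiers in planar graphs. arXiv:1706.06086.

Khan, A. and Raghavendra, P. (2014) On mimicking networks representing minimum terminal cuts. *Inform. Process. Lett.*, **114**, 365–371.

Kovtun, I. (2003) Partial optimal labeling search for a NP-hard subclass of (max,+) problems. *Lect. Notes Comput. Sci.*, **2781**, 402–409.

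Post, E. L. (1941) *The Two-valued Iterative Systems of Mathematical Logic*. Princeton: Princeton University Press.

Shekhovtsov, A. (2014) Maximum persistency in energy minimization. arXiv:1404.3653.
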